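\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Bcal}{\mathcal{B}}

\title{The Dimension Cost of Posterior Matching in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active logistic regression can be viewed as feedback coding with an encoder that is linear in the unknown weights. Canal, Bloch, and Rozell showed that under a log-concave prior, such an encoder never produces the capacity-achieving channel input. We ask how much of this loss is due to linearity alone. We fix the power budget, allow any vector in $\R^d$ to be queried, and leave the prior arbitrary. Once the number of labels exceeds a constant multiple of $d$, we prove that every prior and policy fall short of capacity by at least $e^{-O(d)}$ per label. We then construct, for each large $d$, one purpose-built prior and one policy that obey the power constraint after every history and fall short by at most $e^{-\Omega(d/\log d)}$ per label, at every horizon. Consequently, exact posterior matching for $n$ labels requires dimension $\Theta(n)$, while the least dimension in which some prior loses at most one nat in total lies between $\Omega(\log n)$ and $O(\log n\log\log n)$.
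\end{abstract}

\section{Introduction}
In Bayesian active learning, examples are chosen one at a time so that their labels reveal as much as possible about a parameter $\theta$. Canal et al.\ (2021) cast this task as communication with feedback. In logistic regression, an example $x$ encodes $\theta$ as the logit $L=x^T\theta$, and the label is the output of a noisy channel with input $L$. Under a power constraint, the best input is uniform on two points. A \emph{posterior matching} encoder would produce this input after every history. Canal et al.\ observed that no example does so when the prior is log-concave, and proposed to approximate the two-point input in Wasserstein distance instead.

Their obstruction has two ingredients, a log-concave prior and a linear encoder. It leaves open how good the approximation can become when the first is removed. Over a short horizon it can be perfect: put the prior on the vertices of a cube and query the coordinates in turn. This spends one dimension per label. In fixed dimension, the learner must instead finish learning one part of $\theta$ before it can magnify the next. Finishing appears to waste labels, since a question whose answer is nearly known carries little information.

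The main contribution of this work is to determine the size of this waste, up to a logarithmic factor in the exponent. Fix the power budget, and let examples be arbitrary vectors in $\R^d$. For large $d$ and every horizon $n\ge Kd$, we show that
\begin{equation}\label{eq:main}
e^{-Kd}\;\le\; C-\sup_{\text{prior, policy}}\frac1n I(\theta;Y^n)\;\le\; e^{-cd/\ln d},
\end{equation}
where $C$ is the channel capacity and $c,K>0$ depend only on the power. The left inequality extends the infeasibility of posterior matching to all priors and makes it quantitative. The right inequality shows that this extension is nearly the strongest possible. Log-concavity costs a constant per label in every dimension, whereas the cost of linearity is almost exponentially small. Bounds of the same form hold for the averaged Wasserstein objective of Canal et al.

Our construction is an extremal example. Its prior has a Cantor-type structure, its examples have unbounded norm, and we make no claim about its running time or classification accuracy. The lower bound applies to every prior and every pool of examples.

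\subsection{Related Work}
Posterior matching originates with Horstein (1963) and was developed in general by Shayevitz and Feder (2011). For binary inputs it thresholds the message at its posterior median. Variants for finite message sets use nearly balanced partitions (Naghshvar et al., 2015; Yavas, 2026). These encoders are not constrained to be linear in a fixed low-dimensional representation of the message. In active learning, capacity is attainable when the noise acts only on a discrete correct answer, both in twenty questions (Jedynak et al., 2012) and, under suitable conditions, for linear preferences (Pallone et al., 2017). There the channel supplies the threshold. The logistic channel also responds to the size of the logit.

Linear encoders of a scalar message achieve the capacity of the Gaussian channel (Schalkwijk and Kailath, 1966). For channels with norm-limited deterministic noise, a recent preprint (arXiv:2612.29259) shows that linear encoders with sublinear embedding dimension do not achieve capacity. For the logistic channel, the closest result we know is Proposition 2.2 of Canal et al.\ (2021), which is qualitative and requires log-concavity. We are not aware of an earlier version of either side of \eqref{eq:main}.

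The construction borrows several ideas. Sahai and Mitter (2006) embed a stream of bits in a Cantor set. Recovery by backtracking appears in Schulman (1992) and Feige et al.\ (1994), and resolving an old block while starting a new one is familiar from Cover and Leung (1981). Our balancing step uses noise shaping, as in sigma-delta quantization (Daubechies and DeVore, 2003). Its analysis sums differences of binomial kernels, in the manner of Cooper and Spencer (2006).

\section{Linear Encoders with an Arbitrary Prior}
A \emph{scheme in dimension $d$} consists of a prior for $\theta\in\R^d$ and a deterministic policy that selects $x_i\in\R^d$ from the earlier labels $Y^{i-1}$. Given $\theta$ and these labels, $Y_i\in\{-1,1\}$ equals $1$ with probability $f(L_i)$, where $L_i=x_i^T\theta$ and $f(\ell)=1/(1+e^{-\ell})$. We write $p_i$ for the conditional law of $L_i$ given $Y^{i-1}$. Fix a power $P=t^2$ with $t>0$. A scheme is \emph{admissible} if $\E[L_i^2\mid Y^{i-1}]\le P$ for every $i$ and every history.

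Information is measured in nats, and $h_b$ denotes binary entropy. The letters $c$ and $K$ denote positive constants that depend only on $t$ and may change between occurrences. We set $\sgn 0=1$, $q=e^{-t}$, and $\tau=\tanh(t/2)$. All proofs are given in Appendix~\ref{app}.

\subsection{Capacity Gap and Wasserstein Mismatch}
An input $L\sim p$ carries information $I(p)=h_b(\E f(L))-\E h_b(f(L))$, and $I(\theta;Y^n)=\sum_{i\le n}\E I(p_i)$. Let $\psi(\ell)=\ln2-h_b(f(\ell))$. Adapting an argument of Singh et al.\ (2009), Canal et al.\ (2021, Proposition 2.1) showed that the maximum of $I(p)$ subject to $\E L^2\le P$ is $C=\psi(t)$. It is attained by the uniform law $B_t$ on $\{-t,t\}$.

\begin{definition}
The \emph{gap} and the \emph{mismatch} of a scheme at horizon $n$ are
\[
\Gamma_n=C-\frac1nI(\theta;Y^n),\qquad
\Wcal_n=\frac1n\sum_{i\le n}\E W_2^2(p_i,B_t),
\]
where $W_2$ is the 2-Wasserstein distance.
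\end{definition}

An input can differ from $B_t$ in amplitude or in balance. We measure these by $\alpha(p)=\E(|L|-t)^2$ and $\beta(p)=|\E\sgn L|$. Part (iii) below is a variant of Theorem 3.1 of Canal et al.

\begin{prop}\label{prop:single}
For every law $p$ with finite second moment:
\begin{enumerate}
\item[(i)] $C-I(p)\ge c\,\alpha(p)-\frac12f'(t)(\E L^2-P)$;
\item[(ii)] $\alpha(p)\le W_2^2(p,B_t)\le2\alpha(p)+4t^2\beta(p)$;
\item[(iii)] $C-I(p)\le2W_2(p,B_t)$;
\item[(iv)] if $\E L^2\le P$, then $C-I(p)\ge c\,W_2^4(p,B_t)$.
\end{enumerate}
In particular, every admissible scheme satisfies $\Gamma_n^2/4\le\Wcal_n\le K\sqrt{\Gamma_n}$.
\end{prop}

\begin{corollary}\label{cor:lc}
Every admissible scheme with a log-concave prior has $\Gamma_n\ge c$, for all $d$ and $n$.
\end{corollary}

\subsection{Infeasibility of Posterior Matching}
Without log-concavity, a single query can match $B_t$ exactly. An obstruction for general priors must therefore involve many queries at once.

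\begin{theorem}[Converse]\label{thm:converse}
There is $K=K(P)$ such that the following holds for every scheme in dimension $d$ with $\frac1n\sum_{i\le n}\E L_i^2\le P$. If $n\ge Kd$, then $\Gamma_n\ge e^{-Kd}$. For any $n$, if $\Gamma_n=0$, then $d\ge nC/\ln2$.
\end{theorem}

The proof considers all queries that the policy might make in a window of $O(d)$ labels. If these all have logits near $\pm t$, a volume argument limits them to $4^d$ joint sign patterns, too few to carry the required information. The theorem also covers any model whose logit is an inner product of $d$ features of $x$ with $d$ features of $\theta$, since the latter can be taken as the parameter.

\section{Approaching Capacity in Fixed Dimension}
We now show that Theorem~\ref{thm:converse} is nearly tight.

\begin{theorem}[Achievability]\label{thm:achieve}
For every $P>0$ there are $c>0$ and $d_0$ such that for each $d\ge d_0$, some admissible scheme in dimension $d$, with a compactly supported prior, satisfies
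\[
\Gamma_n\le e^{-cd/\ln d}\quad\text{and}\quad\Wcal_n\le e^{-cd/\ln d}
\qquad\text{for all }n\ge1.
\]
\end{theorem}

\begin{corollary}\label{cor:dim}
Let $d^*(n,\varepsilon)$ be the least dimension of an admissible scheme with $\Gamma_n\le\varepsilon$. Then $nC/\ln2\le d^*(n,0)\le n$, and for $0<\varepsilon\le1/20$,
\[
c\min\Bigl\{n,\ \ln\frac1\varepsilon\Bigr\}\le d^*(n,\varepsilon)\le
\min\Bigl\{n,\ K\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon\Bigr\}.
\]
\end{corollary}

Taking $\varepsilon=1/n$ separates exact from approximate posterior matching: giving up one nat in total reduces the required dimension from $\Theta(n)$ to $O(\log n\log\log n)$. The construction has three parts. In the first two, all constants, including the threshold implicit in ``$M$ large,'' are uniform for $t$ in compact subsets of $(0,\infty)$.

\subsection{Balanced Inputs from Few Features}
We begin with the \emph{ideal channel}, which has input $S\in\{-1,1\}$ and
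$\Pr(Y=y\mid S)=f(tyS)=(1+\tau yS)/2$.
Our goal is to balance up to $M$ successive inputs to within $e^{-cM}$, using few features. To balance one input, we can assign signs to $O(M)$ disjoint events whose probabilities decrease geometrically. Fresh events for every input would require about $M^2$ features, so we reuse them. The difficulty is that each label changes their probabilities. Relative to the others, an event whose sign disagrees with the label is multiplied by $q$. The following game models this effect.

\begin{definition}
Let $G=1+1/q$ and $A=\lceil36G\rceil$. The \emph{$m$-game} starts with $A$ tokens on each integer site $2m,\dots,8m$. In move $s=0,\dots,m-1$, the sites $2m+s,\dots,8m$ and the tokens on them are \emph{active}. A target $u$ with $|u|\le(1-q)^2q^{3m}$ is announced. The player gives each active token a sign, and all other tokens get sign $+1$. A label $y\in\{-1,1\}$ is then announced, and every token with sign $-y$ moves from its site $k$ to $k+1$.
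\end{definition}

\begin{prop}\label{prop:game}
The player has a strategy such that, whatever the targets and labels, every move satisfies
\[
\Bigl|\sum_{v\ \mathrm{active}}\mathrm{sign}(v)\,q^{\mathrm{site}(v)}-u\Bigr|\le Aq^{8m}.
\]
\end{prop}

We run one game at each dyadic time scale, each cancelling the error left by the previous one. This lets us learn an old variable almost completely while all inputs stay balanced. The uncertainty that remains belongs to a new variable, which is learned in the next stage.

\begin{prop}\label{prop:stage}
There is $c_0\in(0,1]$ with the following property. Let $M$ be a large power of two and let $J\ge1$. There exist $D\le KM\ln M$, i.i.d.\ finite-valued variables $Z_1,\dots,Z_{J+1}$, maps $g^{(1)},\dots,g^{(J)}$ into $\{0,1\}^D$, and a procedure with $J$ stages for the ideal channel. Stage $s$ is told $Z_1,\dots,Z_{s-1}$, uses between $1$ and $M$ labels, and outputs an estimate $\widehat Z_s$. Moreover:
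\begin{enumerate}
\item[(a)] every input in stage $s$ is $S=a^Tg^{(s)}(Z_s,Z_{s+1})$, where $a\in\{-1,0,1\}^D$ is determined by $Z_1,\dots,Z_{s-1}$ and the earlier labels;
\item[(b)] given $Z_1,\dots,Z_{s-1}$ and the earlier labels, the mean of $S$ is at most $e^{-c_0M}$ in absolute value;
\item[(c)] with probability at least $1-Je^{-c_0M}$, every stage has $\widehat Z_s=Z_s$ and receives at least one label $-1$.
\end{enumerate}
\end{prop}

\subsection{Reusing Coordinates}
Next we store the features of infinitely many stages in $O(D)$ coordinates, at geometrically decreasing scales. The policy subtracts the features it has decoded and magnifies the remainder. Two further coordinates hold squared norms. They make the logit large and positive after any decoding error, which produces a run of labels $+1$ and prompts the policy to backtrack.

\begin{prop}\label{prop:embed}
For every large power of two $M$, there is a scheme in dimension at most $KM\ln M$, with a compactly supported prior, such that $\Wcal_n\le e^{-cM}$ for all $n\ge1$.
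\end{prop}

\subsection{Meeting the Power Constraint}
This scheme occasionally exceeds the power budget. We repair it by simulating a strong query exactly with several weak ones, using the classical gambler's ruin martingale.

\begin{prop}\label{prop:split}
Let $\theta$ have bounded support and let $L=x^T\theta$. A label with logit $L$ can be generated exactly from a random number $N\ge1$ of queries, each of which has conditional power at most $P$ given the preceding labels. We have $\E N\le3\E L^2/P+1/f(-t)$, and $N=1$ if $\E L^2\le P$.
\end{prop}

\section{Conclusion}
At fixed power, no prior allows a linear encoder of fixed dimension to sustain the capacity of the logistic channel. With a suitable prior and unrestricted examples, however, the loss per label is only $e^{-d^{1-o(1)}}$. The constant loss in the setting of Canal et al.\ (2021) therefore depends on the shape of the prior and cannot be deduced from linearity. We have not closed the factor $\ln d$ between the exponents in \eqref{eq:main}. It enters our construction in one place, the number of dyadic time scales used for balancing.

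\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
G.~Canal, M.~Bloch, and C.~Rozell (2021). Feedback coding for active learning. \emph{AISTATS}. arXiv:2103.00654.

J.~Cooper and J.~Spencer (2006). Simulating a random walk with constant error. \emph{Combin.\ Probab.\ Comput.} 15.

T.~Cover and C.~Leung (1981). An achievable rate region for the multiple-access channel with feedback. \emph{IEEE Trans.\ Inf.\ Theory} 27.

I.~Daubechies and R.~DeVore (2003). Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann.\ of Math.} 158.

U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal (1994). Computing with noisy information. \emph{SIAM J.\ Comput.} 23.

M.~Horstein (1963). Sequential transmission using noiseless feedback. \emph{IEEE Trans.\ Inf.\ Theory} 9.

B.~Jedynak, P.~Frazier, and R.~Sznitman (2012). Twenty questions with noise: Bayes optimal policies for entropy loss. \emph{J.\ Appl.\ Probab.} 49.

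M.~Naghshvar, T.~Javidi, and M.~Wigger (2015). Extrinsic Jensen--Shannon divergence: applications to variable-length coding. \emph{IEEE Trans.\ Inf.\ Theory} 61.

S.~Pallone, P.~Frazier, and S.~Henderson (2017). Bayes-optimal entropy pursuit for active choice-based preference learning. arXiv:1702.07694.

A.~Sahai and S.~Mitter (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. \emph{IEEE Trans.\ Inf.\ Theory} 52.

J.~Schalkwijk and T.~Kailath (1966). A coding scheme for additive noise channels with feedback, Part I. \emph{IEEE Trans.\ Inf.\ Theory} 12.

L.~Schulman (1992). Communication on noisy channels: a coding theorem for computation. \emph{FOCS}.

O.~Shayevitz and M.~Feder (2011). Optimal feedback communication via posterior matching. \emph{IEEE Trans.\ Inf.\ Theory} 57.

J.~Singh, O.~Dabeer, and U.~Madhow (2009). On the limits of communication with low-precision analog-to-digital conversion at the receiver. \emph{IEEE Trans.\ Commun.} 57.

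R.~C.~Yavas (2026). Posterior matching over binary-input memoryless symmetric channels: non-asymptotic bounds and low-complexity encoding. arXiv:2604.03038.

\emph{Feedback capacity and coding for channels with norm-limited deterministic noise} (2026). arXiv:2612.29259.
\par\endgroup

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:single}}
\begin{proof}
Put $x=\E f(L)-\frac12$ and $\Lambda=\ln2-h_b(\frac12+x)$, so that $I(p)=\E\psi(L)-\Lambda$. Pinsker's inequality and convexity give $2x^2\le\Lambda\le2|x|$. The function $\psi$ is even, and $\psi'(\ell)=\ell f'(\ell)$. For $s\ge0$ we thus have
\[
C+\tfrac12f'(t)(s^2-t^2)-\psi(s)=\int_t^su\,(f'(t)-f'(u))\,du.
\]
Since $f'$ is strictly decreasing on $[0,\infty)$, this is positive for $s\ne t$. Its ratio to $(s-t)^2$ tends to $t|f''(t)|/2>0$ as $s\to t$, and to $f'(t)/2$ as $s\to\infty$. The ratio is therefore at least some $c>0$, and
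\begin{equation}\label{eq:stab}
C-I(p)\ge c\,\alpha(p)+2x^2-\tfrac12f'(t)(\E L^2-P).
\end{equation}
This proves (i).

The distance from $L$ to $\{-t,t\}$ is $||L|-t|$, and the law of $t\sgn L$ has squared $W_2$ distance $2t^2\beta(p)$ from $B_t$. These two facts give (ii). Since $\psi$ is $1$-Lipschitz and $f$ is $\frac14$-Lipschitz, we have $C-\E\psi(L)\le W_2(p,B_t)$ and $|x|\le W_2(p,B_t)/4$, which gives (iii).

For (iv), comparing $f(L)$ with $f(t\sgn L)$ gives $|x-\frac\tau2\E\sgn L|\le\frac14\sqrt{\alpha(p)}$. By \eqref{eq:stab}, both $\alpha(p)$ and $\beta(p)^2$ are then at most $K(C-I(p))$. Now use (ii) and $C-I(p)\le\ln2$. The last assertion follows from (iii), (iv), and Jensen's inequality.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lc}}
\begin{proof}
As Canal et al.\ note, the posterior is log-concave, so each $p_i$ is a point mass or has a unimodal density. Let $\mu$ be the smaller of the masses it gives to $(-3t/2,-t/2)$ and $(t/2,3t/2)$. By unimodality, $[-t/2,t/2]$ has mass at least $\mu$, so $\mu\le1/3$. Every coupling with $B_t$ therefore moves mass at least $1/6$ over a distance at least $t/2$. Hence $W_2^2(p_i,B_t)\ge P/24$, and Proposition~\ref{prop:single}(iv) applies.
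\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}
\begin{proof}
Let $\bar\alpha=\frac1n\sum_{i\le n}\E(|L_i|-t)^2$. By Proposition~\ref{prop:single}(i) and the power constraint, $\bar\alpha\le K\Gamma_n$. Set $\delta=\sqrt{2C}$ and $m=\lceil16d/C\rceil$. Since $f'\le1/4$, we have $C\le t^2/8$ and so $\delta\le t/2$. For $n\ge m$, divide the labels into at most $2n/m$ consecutive windows of length at most $m$.

Fix a window, of length $m'$, and condition on the labels before it. Within the window, the policy is a finite binary tree with an example $x_v$ at each node. Call $\theta$ \emph{regular} if $||x_v^T\theta|-t|\le\delta$ for all $v$. Let $\sigma(\theta)=(\sgn x_v^T\theta)_v$ for regular $\theta$, and $\sigma(\theta)=\star$ otherwise.

The vectors $(x_v^T\theta)_v$ form a space of dimension at most $d$, which we give the supremum norm. Regular vectors have norm at most $3t/2$, and two with different sign patterns are at distance at least $t$. Open balls of radius $t/2$ around one vector of each pattern are disjoint and lie in a ball of radius $2t$. Comparing volumes, there are at most $4^d$ patterns, so $H(\sigma)\le\ln(4^d+1)\le2d$.

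The Kullback--Leibler divergence between labels with logits $a$ and $b$ is at most $(a-b)^2/8$. Given $\sigma\ne\star$, compare the labels with those produced by the logits $t\sigma_v$. The chain rule bounds their conditional information about $\theta$ by $m'\delta^2/8=m'C/4$. Given $\sigma=\star$, that information is at most $m$.

For an irregular $\theta$, take a violating node of least depth. All its ancestors have logits of size at most $2t$, so it is reached with probability at least $f(-2t)^m$. Therefore
\[
\delta^2f(-2t)^m\Pr(\sigma=\star)\le\E\sum_{i\in\text{window}}(|L_i|-t)^2.
\]
Averaging over histories and summing over windows, we obtain
\[
C-\Gamma_n\le\frac{4d}m+\frac C4+\frac{m\bar\alpha}{\delta^2f(-2t)^m}
\le\frac C2+\frac{Km}{f(-2t)^m}\,\Gamma_n.
\]
Since $m\le Kd$, this gives $\Gamma_n\ge e^{-Kd}$.

If $\Gamma_n=0$, then $\bar\alpha=0$. Repeat the argument with $\delta=0$ and a single window of length $n$. Almost every $\theta$ is regular. The vectors have norm $t$ and separation $2t$, so there are at most $2^d$ patterns. The pattern determines the law of the labels, and hence $nC=I(\theta;Y^n)\le d\ln2$.
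\end{proof}

\subsection{Proof of Proposition \ref{prop:game}}
\begin{proof}
Let $n_k$ be the number of tokens on site $k$ at move $s$, and let $k_0=2m+s$. Suppose for now that $n_k\ge4G$ on all active sites. Put $u_{k_0-1}=u/(1-q)^2$, so that $|u_{k_0-1}|\le q^{k_0-1}$. Set $\eta_k=0$ on inactive sites. For $k=k_0,\dots,8m$ in order, choose an integer $\eta_k$ with
\[
\eta_k\equiv n_k+\eta_{k-2}\pmod2,\qquad|\eta_k-u_{k-1}q^{-k}|\le1,
\]
and put $u_k=u_{k-1}-\eta_kq^k$. By induction, $|u_k|\le q^k$ and $|\eta_k|\le G$.

Write $\eta(z)=\sum_k\eta_kz^k$ and $\sum_k\chi_kz^k=(1-z)^2\eta(z)$. On active sites, $\chi_k\equiv n_k\pmod2$ and $|\chi_k|\le4G\le n_k$. We can therefore give sign $+1$ to exactly $(n_k+\chi_k)/2$ of the tokens on site $k$. The signed sum is then $\sum_{k\le8m}\chi_kq^k$. The sum over all $k$ equals $u-(1-q)^2u_{8m}$, and the two terms beyond $8m$ total at most $4Gq^{8m}$ in size. The error is thus at most $Aq^{8m}$.

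It remains to show that $n_k\ge4G$ is maintained. If $k$ is active in the next move, then $k$ and $k-1$ are both active now, and the new count is
\[
n_k'=\tfrac12(n_k+y\chi_k)+\tfrac12(n_{k-1}-y\chi_{k-1}).
\]
Let $y_r$ and $\eta^{(r)}$ belong to move $r$. By induction, on the sites active in move $s$, the number $n_k-A$ is the coefficient of $z^k$ in
\[
\frac12\sum_{r<s}y_r\Bigl(\frac{1+z}2\Bigr)^{s-1-r}(1-z)^3\eta^{(r)}(z).
\]
Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients. Binomial coefficients are unimodal, so
\[
\Bigl\|(1-z)\Bigl(\frac{1+z}2\Bigr)^j\Bigr\|_1=2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}}.
\]
Splitting $j$ into three nearly equal parts gives $\|(1-z)^3(\frac{1+z}2)^j\|_1\le8(\lfloor j/3\rfloor+1)^{-3/2}$. The sum of these bounds over $j\ge0$ is $24\sum_{i\ge1}i^{-3/2}<64$. Hence $|n_k-A|\le32G$, and $n_k\ge4G$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stage}}
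\begin{proof}
Put $c_1=\tau^2/512$, $\delta=(c_1/9)^2$, $\omega=\delta/10$, and $\lambda_m=\frac12(1-q)^2q^{3m}$. Fix a power of two $Q\ge9/c_1$. Choose a power of two $m_0$, and then an integer $j_0\ge2$, such that
\[
\sum_{m\ge m_0}\frac{Aq^m}{1-\sqrt q}\le\omega,\qquad
Aq^{7m}\le\lambda_{2m}\ \text{ for all }m\ge m_0,\qquad
2^{-j_0}\le\lambda_{m_0}.
\]
We describe one stage, writing $(Z,Z')=(Z_s,Z_{s+1})$. The \emph{history} consists of the earlier labels and the revealed variables.

\paragraph{The variables.}
A stage has slots $i=1,\dots,M$, and a slot is \emph{main} if $Q$ divides $i$. Put $\delta_i=2/3$ for main slots and $\delta_i=\delta$ for the others. The variable $Z'$ has the following independent components.
\begin{itemize}
\item For each slot, a variable $R_i\in\{0,\dots,j_0\}$ with $\Pr(R_i=j)=\delta_i2^{-j}$ for $j\ge1$.
\item For each dyadic interval $I$ of slots, of length $m\in[m_0,M]$, a variable $U_I$. Its values are $0$ and the tokens of a separate copy of the $m$-game. A token that starts on site $k$ has probability $q^k$, and $0$ has the remaining probability.
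\end{itemize}
All the $Z_s$ have this law, which we call $p_Z$. For a finite law $\pi$, let $\Phi(\pi)=\sum_z\sqrt{\pi_z}\ge1$. This functional is multiplicative over independent components. The component $R_i$ contributes a factor at most $1+3\sqrt{\delta_i}$, and $U_I$ a factor at most $1+Aq^m/(1-\sqrt q)$. Hence
\begin{equation}\label{eq:phi}
\ln\Phi(p_Z)\le3M/Q+3M\sqrt\delta+M\omega\le c_1M.
\end{equation}

\paragraph{The features.}
Let $h_1,\dots,h_M$ be independent uniformly random functions from the range of $Z$ to $\{-1,1\}$, drawn independently for each stage. They are known to the procedure, and we fix them at the end. The \emph{cell} of a token $v$ of $I$ is the event that $U_I=v$ and $U_{I'}=0$ for all dyadic $I'\supsetneq I$. Let $\Bcal_i$ be the event that $U_I=0$ for all $I\ni i$. The coordinates of $g^{(s)}$ are the indicators of all cells and of the events
\[
\Bcal_i\cap\{R_i=j\}\quad(1\le j\le j_0),\qquad
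\Bcal_i\cap\{R_i=0,\ h_i(Z)=y\}\quad(y=\pm1).
\]
Each interval length contributes at most $7AM$ cells, so $D\le KM\ln M$.

\paragraph{The inputs.}
Let $\pi$ be the current posterior of $Z$. Call it \emph{light} if $\max_z\pi_z\le\delta^2/16$, and \emph{heavy} otherwise. A main slot is always used. Any other slot is used exactly when $\pi$ is light and $|\sum_z\pi_zh_i(z)|\le\delta/2$. An unused slot consumes no label.

In a used slot $i$, we play one move in the game of each $I\ni i$. The cells of these games, together with $\Bcal_i$, partition the sample space. On a cell, the input $S$ is the sign of its token. On $\Bcal_i$, it is $h_i(Z)$ if $R_i=0$, and a sign $\sigma_j$ if $R_i=j\ge1$. We choose all signs below from the history, so (a) holds. The estimate $\widehat Z$ is a mode of the final posterior.

\paragraph{Balance.}
When $I$ begins, $U_I$ is independent of the history and the other variables. Each label multiplies the posterior probability of any event by at most $1/q$, also conditionally on $Z=z$. During an interval of length $m$, the event $U_I\ne0$ therefore has conditional probability at most $Aq^m/(1-q)$. Summing over $I\ni i$ gives
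\begin{equation}\label{eq:bulk}
\Pr(\Bcal_i^c\mid Z=z,\ \text{history})\le\omega\qquad\text{at slot $i$, for every }z.
\end{equation}

At the start of $I$, the cell of a token on site $k$ has posterior probability $\gamma_Iq^k$, with a common factor $\gamma_I\in[1/2,1]$. A label $y$ with predictive probability $p_y$ multiplies the probabilities of cells of sign $y$ by $f(t)/p_y\in[1,1/q]$, and those of the other cells by $q$ times this. Throughout $I$, each cell thus has probability $\gamma_Iq^{\mathrm{site}(v)}$, with a known factor $\gamma_I\in[1/2,q^{-m}]$. By Proposition~\ref{prop:game}, the active tokens of $I$ can cancel any number of size at most $\lambda_m$, leaving an error of size at most $Aq^{7m}\le\lambda_{2m}$.

At slot $i$, the variable $R_i$ is independent of the history and the other variables. Let $p_0=\Pr(R_i=0)$, which lies in $[1/3,1/2]$ for main slots. Consider the contribution to $\E[S\mid\text{history}]$ from the inactive tokens and from $\Bcal_i\cap\{R_i=0\}$. Its size is at most $1/2+\omega$ in a main slot, and at most $\delta/2+2\omega$ in any other used slot. In both cases this is at most $(1-\omega)\delta_i$. The signs $\sigma_j$ contribute
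\[
\Pr(\Bcal_i\mid\text{history})\,\delta_i\sum_{j=1}^{j_0}\sigma_j2^{-j}.
\]
The last sum can approximate any point of $[-1,1]$ to within $2^{-j_0}$. We can therefore reduce the total to size at most $\lambda_{m_0}$. The games of lengths $m_0,2m_0,\dots,M$, in this order, then reduce it to at most $\lambda_{2M}\le q^{6M}$. This proves (b), for every choice of the functions $h_i$.

\paragraph{Progress under a light posterior.}
In a used slot, put $b_z=\E[S\mid Z=z,\text{history}]$, $\bar b=\sum_z\pi_zb_z$, and $\kappa=\delta_i\sum_j\sigma_j2^{-j}$. By \eqref{eq:bulk},
\begin{equation}\label{eq:bias}
|b_z-p_0h_i(z)-\kappa|\le2\omega.
\end{equation}
The new posterior $\pi'$ is proportional to $\pi_z(1+\tau Yb_z)$. Two laws at total variation distance $x$ have Bhattacharyya coefficient at most $1-x^2/2$, so
\[
\E_Y\Phi(\pi')=\sum_z\sqrt{\pi_z}\sum_y\tfrac12\sqrt{(1+\tau yb_z)(1+\tau y\bar b)}
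\le\sum_z\sqrt{\pi_z}\Bigl(1-\frac{\tau^2(b_z-\bar b)^2}8\Bigr).
\]
In particular, $\Phi$ never increases in expectation.

Suppose a non-main slot begins with $\pi$ light. The function $h_i$ is independent of everything before this slot, so Chebyshev's inequality shows that the slot is used with probability at least $3/4$. In that case $|b_z|\ge3/4$ by \eqref{eq:bias}, and $|\bar b|\le1/4$. Averaging over $h_i$ and $Y$ gives $\E\Phi(\pi')\le e^{-\tau^2/64}\Phi(\pi)$.

\paragraph{Progress under a heavy posterior.}
Let $V(\pi)=(\sum_{z\ne z'}\pi_z\pi_{z'})^{1/2}$. For a probability vector, $1-\max_z\pi_z\le V^2\le V\le1$, and $V>0$ here because $\pi$ has full support. Define
\[
\nu_z=\frac{\pi_z(1-\pi_z)}{V^2},\qquad
\mu=\sum_z\nu_zb_z,\qquad
\tilde b_z=b_z-\mu,\qquad
X=\sum_z\pi_z^2\tilde b_z^2.
\]
Then $\nu$ is a probability vector with all entries at most $1/2$, and $\sum_z\pi_z\tilde b_z=\sum_z\pi_z^2\tilde b_z$. By Cauchy--Schwarz,
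\[
\sum_{z\ne z'}\pi_z\pi_{z'}\tilde b_z\tilde b_{z'}=\Bigl(\sum_z\pi_z^2\tilde b_z\Bigr)^2-X\le-V^2X.
\]
Expand $V^2$ at the vector $(\pi_z(1+\tau yb_z))_z$. The terms linear in $\tilde b$ vanish, so the value is at most $V^2((1+\tau y\mu)^2-\tau^2X)$. Since $V$ is homogeneous of degree one and $0<1+\tau y\mu\le2$,
\[
\E_YV(\pi')\le\frac V2\sum_y\sqrt{(1+\tau y\mu)^2-\tau^2X}\le V\Bigl(1-\frac{\tau^2X}4\Bigr).
\]
So $V$ also never increases in expectation.

Suppose a main slot begins with $\pi$ heavy, and let $z^*$ be a mode. By \eqref{eq:bias},
\[
|\tilde b_{z^*}|\ge2p_0\,\nu\{z:h_i(z)\ne h_i(z^*)\}-4\omega.
\]
The mean of the right side over $h_i$ is at least $\frac23\cdot\frac14-4\omega\ge\frac18$. Hence $\E X\ge(\delta^2/16)^2/64$, and $\E V(\pi')\le e^{-c_2}V(\pi)$ for a constant $c_2>0$.

\paragraph{The error probability.}
Let $N_1$ count the non-main slots that begin light, and $N_2$ the main slots that begin heavy. We have shown that $e^{\tau^2N_1/64}\Phi(\pi)$ and $e^{c_2N_2}V(\pi)$ are supermartingales. At the start of the stage, $\E\Phi(\pi)\le\Phi(p_Z)\le e^{c_1M}$ by concavity and \eqref{eq:phi}.

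A heavy posterior does not change before the next main slot. So if a main slot begins light, the preceding $Q-1$ slots did too. At the end of the stage, either $N_2\ge M/(2Q)$ or $N_1\ge M/4$. It follows that
\[
\Pr(\widehat Z\ne Z)\le\Pr(N_1\ge M/4)+\E\bigl[V;\ N_2\ge M/(2Q)\bigr]
\le e^{-c_1M}+e^{-c_2M/(2Q)}.
\]
A stage uses at least $M/Q$ labels, so they are all $+1$ with probability at most $f(t)^{M/Q}$. A union bound over stages gives (c) on average over the functions $h_i$, for a suitable $c_0$. Fix a choice of these functions for which (c) holds.
\end{proof}

\subsection{Proof of Proposition \ref{prop:embed}}
\begin{proof}
Let $\rho=e^{-c_0M/100}$, and apply Proposition~\ref{prop:stage} with $J=\lceil\rho^{-1/4}\rceil$. Then $e^{-M}\le\rho^{100}$ and $2^{-M}\le\rho^{69}$. We repeatedly absorb polynomials in $M$ into small powers of $1/\rho$.

\paragraph{The prior.}
Divide the positive integers, called \emph{levels}, into consecutive \emph{frames}. Each frame has $J$ \emph{coded} levels followed by $M$ \emph{blank} levels, and its own independent copy of $Z_1,\dots,Z_{J+1}$. If $k$ is the $s$th coded level of a frame, put $g_k=g^{(s)}(Z_s,Z_{s+1})$. Put $g_k=0$ on blank levels and on the additional levels $k\le0$. Define
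\[
\phi_j=\sum_{k\equiv j\ (\mathrm{mod}\ 2)}\rho^kg_k\quad(j=0,1),\qquad
\theta=\bigl(1,\ \phi_0,\ \phi_1,\ \|\phi_0\|_2^2,\ \|\phi_1\|_2^2\bigr)\in\R^{2D+3}.
\]
This prior has compact support.

\paragraph{The queries.}
At level $k$, the policy holds guesses $\hat g_l\in\{0,1\}^D$ for all $l\le k-2$. It starts at level $1$ with all guesses zero. Its state is \emph{clean} if all guesses are correct. Otherwise it has \emph{depth} $r\ge1$, where $k-1-r$ is the lowest level with a wrong guess. Let $\Delta=(\Delta_{k-1},\Delta_k)$, where
\[
\Delta_j=\rho^{-j}\Bigl(\phi_{j\bmod2}-\sum_{l\le k-2,\ l\equiv j\ (\mathrm{mod}\ 2)}\rho^l\hat g_l\Bigr).
\]
Every query has a logit of the form
\[
L=a_0+a^T\Delta+\rho\|\Delta\|_2^2,\qquad|a_0|+\|a\|_1\le M^2.
\]
Expanding the square shows that $L=x^T\theta$ for a vector $x$ known to the policy. In a clean state, $\|\Delta-(g_{k-1},g_k)\|_\infty\le2\rho^2$, and therefore
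\begin{equation}\label{eq:clean}
|L-a_0-a^T(g_{k-1},g_k)|\le M^2\rho.
\end{equation}
At depth $r$, the lowest wrong guess dominates its series, so $\frac12\rho^{-\max(2,r)}\le\|\Delta\|_\infty\le2\rho^{-r-1}$. The quadratic term then dominates $L$, and
\begin{equation}\label{eq:dirty}
\rho^{-r}\le2\|\Delta\|_\infty\le L\le\rho^{-4r}.
\end{equation}

\paragraph{The policy.}
The policy works in \emph{rounds} of between $1$ and $M^2$ queries. If all labels in a round at level $k$ are $+1$, it \emph{retreats}: it deletes $\hat g_{k-2}$ and moves to level $k-1$. Otherwise it \emph{advances}: it records a guess $\hat g_{k-1}$ and moves to level $k+1$. There are two kinds of round.
\begin{itemize}
\item On its first arrival at the first level of a frame, the policy begins a \emph{pass} of \emph{fast} rounds. The pass ends after $J$ rounds or at its first retreat. Its $s$th round runs stage $s$ of Proposition~\ref{prop:stage}, with the earlier estimates $\widehat Z$ in place of the revealed values. An input $a^Tg^{(s)}$ is implemented by the query with affine part $t\,a^T\Delta_k$. The guess is $\hat g_{k-1}=g^{(s-1)}(\widehat Z_{s-1},\widehat Z_s)$, or $0$ if $s=1$.
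\item Every other round is \emph{slow}. For each coordinate $j\le D$, it makes the query with affine part $M(2\Delta_{k-1,j}-1)$, and guesses $\hat g_{k-1,j}=1$ exactly when the label is $+1$. It also makes one query with affine part $-M$.
\end{itemize}
A clean round \emph{fails} unless it advances with the correct guess. In slow rounds and in non-clean rounds we have $|L|\ge M-1$, so each label differs from $\sgn L$ with probability at most $e^{1-M}$. In particular, a clean slow round fails with probability at most $\rho^{90}$.

\paragraph{Recovery from errors.}
Give each query the \emph{weight} $1+L^2$, and call a maximal run of non-clean rounds an \emph{excursion}. The following facts hold for every fixed sequence $(g_k)_{k\ge1}$ in $\{0,1\}^D$. The first two hold conditionally on any past.
\begin{enumerate}
\item[(F1)] An excursion ends almost surely, at the level of the failed round that launched it. Its expected weight at depth $r$ is at most a number $w_r$, where $\sum_rw_r\le\rho^{-9}$.
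\item[(F2)] From a clean state at level $k'$, the expected number of future clean rounds at a level $k\le k'$ is at most $K2^{k-k'}$.
\item[(F3)] The expected total weight of all queries made at any one level is at most $\rho^{-10}$.
\end{enumerate}

An excursion starts at depth $1$. An advance increases the depth by one, and a retreat decreases it by one. By \eqref{eq:dirty}, a round at depth $r$ advances with probability at most $\epsilon_r=M^2\exp(-\rho^{-r})\le1/2$. Each entry to depth $r$ from depth $r-1$ thus leads, in expectation, to at most two rounds at depth $r$ before the return to depth $r-1$. So the expected number of rounds at depth $r$ is at most $2\prod_{j<r}(2\epsilon_j)$. Each has weight at most $2M^2\rho^{-8r}$. Summing over $r$ proves (F1).

For (F2), let $X_u$ be the level of the clean state reached after $u$ further clean rounds and their excursions. Let $F_u$ count the failed fast rounds among these $u$ rounds. The sequence $X_u$ moves by at most one per step. A pass contains at most one failed clean round, and coded levels in different frames are more than $M$ apart. Hence $F_u\le1+u/M$. A fast round multiplies $2^{-X_u}4^{-F_u}$ by at most $1/2$, and a slow round multiplies it by at most $2/3$ in expectation. Therefore
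\[
\Pr(X_u\le k)\le2^{k-k'}4^{1+u/M}(2/3)^u\qquad\text{for every }k.
\]
Summing over $u$ proves (F2), and also shows that every frame is reached almost surely.

By (F2), each level has at most $K$ clean rounds in expectation, and each of them has weight at most $KM^4$. A round of depth $r$ at level $k$ belongs to an excursion launched at level $k-r$. The expected weight at level $k$ is thus at most $KM^4+K\sum_rw_r$, which proves (F3).

\paragraph{Each frame starts almost afresh.}
Fix a frame with first level $k_0$, and let $T$ be the time of the first arrival there. Obtain $\theta'$ from $\theta$ by setting $g_k=0$ for all $k\ge k_0$. Define a \emph{hybrid} process, whose labels are generated from $\theta'$ until time $T$ and from $\theta$ afterwards. We claim that its total variation distance from the true process is at most $\rho^{80}$, and that its state at time $T$ is clean except with probability $\rho^{80}$. For the first frame this is immediate.

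For a later frame, consider a common history before $T$, and let $L$ and $L'$ be the next logits under $\theta$ and $\theta'$. The same guesses are correct under both. Rounds on the $M$ blank levels before $k_0$ are slow. There $L$ and $L'$ have the same sign and size at least $M-1$, so $|f(L)-f(L')|\le e^{1-M}$. At a level $k<k_0-M$, we have $\|\Delta-\Delta'\|_\infty\le2\rho^{k_0-k}$. Also $\|\Delta'\|_\infty\le2+|L'|$, by \eqref{eq:dirty} in the non-clean case. Hence
\[
|L-L'|\le\rho^{k_0-k-1}(1+L'^2).
\]
Couple the processes label by label, and apply (F3) to $\theta'$. They disagree with probability at most $\rho^{-10}(Me^{1-M}+2\rho^M)\le\rho^{80}$. A non-clean state at time $T$ requires a label different from $\sgn L'$ at level $k_0-1$. By (F3), this has probability at most $\rho^{-10}e^{1-M}\le\rho^{80}$. The claim follows.

In the hybrid process, the variables $Z_s$ of this frame are independent of the labels up to $T$. Define a \emph{reference} process that follows the hybrid until $T$ and then runs the ideal procedure of Proposition~\ref{prop:stage}. Call the pass \emph{good} if it starts clean and every stage has $\widehat Z_s=Z_s$ and a label $-1$. No round of a good pass fails.

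Given a clean start, the hybrid and the reference use the same inputs $S$ on any common history, through the end of the first stage that violates these conditions. By \eqref{eq:clean}, their logits differ by at most $M^2\rho$. There are at most $JM$ labels and $\ln f$ is $1$-Lipschitz, so the likelihood ratio of such a history is at most $\exp(JM^3\rho)\le2$. In the true process, we conclude that
\begin{equation}\label{eq:good}
\Pr(\text{the pass is not good})\le2\rho^{80}+2J\rho^{100}\le\rho^{70}.
\end{equation}
Moreover, we can couple the true and reference processes so that they share $\theta$ and agree through the end of a good pass, except with probability
\begin{equation}\label{eq:couple}
2\rho^{80}+J\rho^{100}+JM^3\rho\le\rho^{2/3}.
\end{equation}

\paragraph{The mismatch.}
Fix $n$. Put $u_i=\sgn\E[\sgn L_i\mid Y^{i-1}]$ for $i\le n$, and $u_i=0$ for $i>n$. Give query $i$ the \emph{charge}
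\[
\xi_i=2(|L_i|-t)^2+4t^2u_i\sgn L_i.
\]
Proposition~\ref{prop:single}(ii) gives $n\Wcal_n\le\E\sum_{i\le n}\xi_i$. Also $|\xi_i|\le K(1+L_i^2)$. Assign the charges of each clean round, and of any excursion it launches, to the level of that round. The first $n$ queries are assigned to levels in $[-n,n]$, and all later charges are nonnegative. It is therefore enough to bound the total expected charge of these levels.

A clean slow round, with its possible excursion, has expected charge at most $K(M^4+\rho^{90}\rho^{-9})\le M^5$. By (F2), a blank level has expected charge at most $KM^5$.

Now take a coded level, or a level $k\le0$, which we associate with the first frame. A clean slow round can occur there in only three ways: the pass of the frame is not good, one of the following $M$ rounds fails, or the policy later comes back from the next frame. By \eqref{eq:good} and (F2), these have total probability at most
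\[
\rho^{70}+M\rho^{90}+K2^{-M}\le\rho^{60}.
\]
By (F2) again, clean slow rounds contribute at most $KM^5\rho^{60}$ at this level.

A coded level also has at most one clean fast round. By \eqref{eq:good} and (F1), its possible excursion contributes at most $K\rho^{61}$. By \eqref{eq:clean}, its amplitude terms total at most $2M(M^2\rho)^2$. Each $u_i$ is a function of the earlier labels. In the reference process, Proposition~\ref{prop:stage}(b) therefore bounds the expectation of $\sum u_iS_i$ over the stage by $M\rho^{100}$. By \eqref{eq:couple}, the expectation of $\sum u_i\sgn L_i$ over the clean fast round in the true process is at most $M\rho^{100}+2M\rho^{2/3}$.

Each level that is not blank thus has expected charge at most $\rho^{1/2}$. At most $nM/J$ of the levels $1,\dots,n$ are blank. Hence
\[
n\Wcal_n\le(2n+1)\rho^{1/2}+KnM^6/J\le n\rho^{1/5}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:split}}
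\begin{proof}
Start a walk at $X=0$. At each step, let $v$ be the current posterior mean of $L^2$, and put $a=\min\{1-|X|,\sqrt{P/v}\}$, with $\sqrt{P/0}=\infty$. Query $ax$, and replace $X$ by $X+aY$. Stop when $|X|=1$, and output $X$. Each query has conditional power $a^2v\le P$. If $\E L^2\le P$, the first step has $a=1$ and ends the walk.

Fix $\theta$. If $L\ge0$, then $(1+X)^2$ increases by at least $a^2$ in conditional expectation at each step. If $L<0$, the same holds for $(1-X)^2$. Both start at $1$ and are at most $4$, so $\E[\sum a^2\mid\theta]\le3$. It follows that
\[
\E\sum a^2v=\E\sum a^2L^2\le3\E L^2.
\]
The expected number of steps with $a^2v=P$ is thus at most $3\E L^2/P$.

At every other step, $a=1-|X|$, and at least one of the two labels ends the walk. Since $s\mapsto f(-s)$ is convex and decreasing for $s\ge0$, each label has predictive probability at least $f(-a\sqrt v)\ge f(-t)$. The expected number of such steps is at most $1/f(-t)$. This proves the bound on $\E N$, and shows that the walk stops almost surely.

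Given $\theta$, the process $e^{-LX}$ is a bounded martingale, because $f(aL)e^{-aL}+f(-aL)e^{aL}=1$. The probability $p$ of output $+1$ therefore satisfies $pe^{-L}+(1-p)e^L=1$. For $L\ne0$ this gives $p=f(L)$. For $L=0$, the walk is itself a martingale and $p=1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:achieve}}
\begin{proof}
Choose the constants in Proposition~\ref{prop:embed} uniformly for amplitudes in $[t/2,t]$. Let $M$ be the largest power of two with $KM\ln M\le d$, so that $M\ge cd/\ln d$. Let $\varepsilon=e^{-cM}$ be the bound in that proposition, and put $t'=t-\varepsilon^{1/4}$. For large $d$ we have $t'\ge t/2$. Take the scheme for amplitude $t'$, padded with zero coordinates to dimension $d$. Denote its logits and labels by $\widetilde L_i$ and $\widetilde Y_i$. Proposition~\ref{prop:single}(ii) and (iii), applied at amplitude $t'$, give
\[
\sum_{i\le n}\E(|\widetilde L_i|-t')^2\le n\varepsilon,\qquad
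\frac1nI(\theta;\widetilde Y^n)\ge\psi(t')-2\sqrt\varepsilon\ge C-3\varepsilon^{1/4}.
\]

Generate each $\widetilde Y_i$ by Proposition~\ref{prop:split}, applied to the posterior given all actual labels so far. The resulting scheme is admissible, and the joint law of $\theta$ and $(\widetilde Y_i)$ is unchanged. Let $v_i$ and $\alpha_i$ be the means of $\widetilde L_i^2$ and $(|\widetilde L_i|-t')^2$ under that posterior. Then $\sqrt{v_i}\le t'+\sqrt{\alpha_i}$. More than one query is needed only if $v_i>P$, which forces $\alpha_i>\sqrt\varepsilon$. In that case the expected number of queries is at most $K(1+\alpha_i)\le K\alpha_i/\sqrt\varepsilon$. So the number $N\ge n$ of actual labels used to generate $\widetilde Y^n$ satisfies $\E(N-n)\le Kn\sqrt\varepsilon$.

Since $N$ is a stopping time and the labels are binary, the chain rule gives
\[
I(\theta;\widetilde Y^n)\le I(\theta;Y^N)\le I(\theta;Y^n)+\E(N-n)\ln2.
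\]
Hence $\Gamma_n\le K\varepsilon^{1/4}$ for every $n$. The bound on $\Wcal_n$ follows from Proposition~\ref{prop:single}, after decreasing $c$ and increasing $d_0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dim}}
\begin{proof}
The uniform prior on $\{-t,t\}^n$, queried one coordinate at a time, has $\Gamma_n=0$. Querying $x=0$ afterwards keeps it admissible. The other upper bound follows from Theorem~\ref{thm:achieve}. By Theorem~\ref{thm:converse}, an admissible scheme with $\Gamma_n\le\varepsilon$ has $n<Kd$ or $\varepsilon\ge e^{-Kd}$, and one with $\Gamma_n=0$ has $d\ge nC/\ln2$. These give the lower bounds.
\end{proof}

\end{document}
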